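\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
\LARGE Almost Binding Agreements in Games with Planned Actions and Private Scouting
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Two players prepare actions in a finite game, receive independent private signals of each other's preparations, and revise until both consent to execute. Signals have full support and may be arbitrarily noisy. We show that scouting can replace a contract on an action profile if and only if neither agreed action produces the same signal distribution as a mixture of that player's other actions. In that case, there are strategies that execute the agreement with probability close to one, and against which no opponent can obtain a different execution, except with probability close to zero. With positive payoffs and cheap revisions, every such profile is the outcome of an approximate equilibrium. With free revisions and binary signals of any precision above one half, the one-shot prisoner's dilemma has exact equilibria with almost certain cooperation. If the signals are public, no two-player strategies offer the same protection.}

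\section{Introduction}

Parties to a deal usually inspect each other's preparations before they go through with it. A buyer looks over the goods while the seller counts the money, and allied commanders watch each other's camps before they march. Such inspections are crude, and whatever passed inspection yesterday can be swapped today. They seem a poor substitute for a contract.

Kuhle (2026) models these situations as games in which players prepare actions, scout, and may veto execution. He shows that precise signals, cheap revisions and trembles select the payoff-dominant outcome of the stag hunt, and he asks whether screening can also sustain cooperation in games such as the prisoner's dilemma. In the stag hunt, a player has no reason to cheat an opponent who cooperates. In the prisoner's dilemma, he wants to pass every inspection and defect at the moment of execution. Only one noisy signal bears on the preparation that is actually executed, and afterwards there is no future in which to punish him.

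We show that, in the protocol without trembles, this problem can be solved at any fixed level of noise. Call a pair of strategies a \textit{handshake} if it executes an agreed profile with high probability, and if each strategy makes any other execution unlikely, whatever the opponent does. For finite two-player games with independent, full-support signals, we obtain three results.

\begin{enumerate}
\item With private signals, arbitrarily reliable handshakes exist if and only if neither agreed action can be statistically imitated by a mixture of other actions. With positive payoffs and cheap revisions, each such profile is the outcome of strategies that are $\varepsilon$-optimal after every history.
\item With free revisions and private binary signals of any precision above $1/2$, the prisoner's dilemma has exact Perfect Bayesian Equilibria that end in mutual cooperation with probability arbitrarily close to one.
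\item With public signals, arbitrarily reliable handshakes do not exist, however many revisions are allowed.
\end{enumerate}
Thus private signals that are right 51 percent of the time can make an agreement as safe as desired, whereas public signals that are right 99 percent of the time cannot.

\textit{Organization:} Section \ref{S:lit} discusses earlier work. Sections \ref{S:game} and \ref{S:protocol} describe the stage game and the protocol. Section \ref{S:hand} characterizes the profiles that admit handshakes. Section \ref{S:eq} turns to equilibria, and Section \ref{S:public} to public signals. Section \ref{S:disc} states what remains open.

\section{Related Literature}\label{S:lit}

Our results connect three strands of work: (i) preplay revision and commitment, (ii) imperfect monitoring, and (iii) fair exchange in cryptography.

Kalai (1981), Bhaskar (1989), Attanasi et al.\ (2010) and Kamada and Kandori (2020) obtain cooperation in one-shot games when provisional actions are perfectly observed. Salcedo (2013) studies a mediator who observes actions. Tennenholtz (2004), Kalai et al.\ (2010) and Block and Levine (2016) prove folk theorems when players commit to programs, devices or codes of conduct about which the opponent is informed. Here, as in Kuhle (2026), players commit to no rule of behavior and see only noisy signals of revisable plans. Noise matters: Bagwell (1995) shows that it destroys the value of moving first in pure equilibria, and the mixed equilibria of van Damme and Hurkens (1997) restore that value as the noise vanishes. We hold the noise fixed.

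Folk theorems under private monitoring, such as Sugaya (2022), do not apply, because in our game a single undetected deviation collects the entire prize and ends play. We nevertheless borrow several tools from work on repeated games and incentives. These are jointly controlled lotteries (Aumann and Maschler, 1995), correlation generated by private signals (Lehrer, 1991), statistical reviews (Radner, 1985), and reports checked against correlated information (Cr\'emer and McLean, 1988; Rahman, 2012). The role of the variance of scores is close to Sugaya and Wolitzky (2023). In our exact equilibrium each player controls the other's continuation value, as in Piccione (2002) and Ely and V\"alim\"aki (2002).

Cleve (1986) shows the limits of two-party fairness. Halpern and Teague (2004) and Gordon and Katz (2012) protect players by hiding the decisive round, and the former also find a difference between two and three players. Their parties exchange information, whereas ours must verify an action that can be changed at the last moment. That noisy channels are a cryptographic resource is due to Cr\'epeau and Kilian (1988), and Lemma \ref{L:seal} below is a simple version of commitment over a noisy channel (Cr\'epeau, 1997). The deviation in Section \ref{S:public} is an adaptive relative of the square root law of covert communication (Bash et al., 2013).

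\section{Stage Game}\label{S:game}

There are two players. We refer to them as Player $i$ (he) and Player $j$ (she), where $\{i,j\}=\{1,2\}$. Player $i$ has a finite set $X_i$ of at least two actions, and payoffs $u_i(x)\in(0,\bar u]$. The leading example is the prisoner's dilemma.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{Cooperate $A$} & \multicolumn{1}{c}{Defect $B$} \\ \cline{2-3}
Cooperate $A$ & $a,a$ & $c,d$ \\ \cline{2-3}
Defect $B$ & $d,c$ & $b,b$ \\ \cline{2-3}
\end{tabular}
\caption{Prisoner's dilemma with $d>a>b>c>0$.}\label{T:pd}
\end{table}

\section{Planned Actions and Scouting}\label{S:protocol}

We use the protocol of Kuhle (2026), with general actions and signals. Each iteration has three stages.
\begin{enumerate}
\item \textit{Preparation:} The players simultaneously prepare actions $x_1$ and $x_2$.
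\item \textit{Scouting:} Player $j$ privately observes a signal $s_j$ from a finite set, drawn with probability $f_j(s_j\mid x_i)$. Given the preparations, signals are independent across players and iterations. All signal probabilities are at least $\phi$, for some $\phi\in(0,1/2]$.
\item \textit{Execution or Revision:} The players simultaneously consent or veto. If both consent, $(x_1,x_2)$ is executed and the game ends. Otherwise a new iteration begins.
\end{enumerate}
An execution after $t$ revisions pays $\delta^tu_i(x)$, where $\delta\in(0,1]$. Perpetual revision pays zero. A player may randomize privately, and observes only his own randomizations, preparations, signals and Stage-3 choices. There is no mediator, transfer or other means of communication. In the \textit{binary model}, actions are $A$ and $B$, and Player $i$'s signal $\hat A$ or $\hat B$ is correct with probability $\pi_i\in(1/2,1)$.

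When computing probabilities, we let the strategies run on after both players have consented, as if the game had not ended. The actual outcome is the profile prepared in the first iteration with mutual consent.

\begin{definition}\label{D:hand}
An $\varepsilon$-handshake for the profile $x^*$ is a pair of strategies $(\sigma_1,\sigma_2)$, together with a finite length $N$, such that:
\begin{enumerate}
\item[(a)] under $(\sigma_1,\sigma_2)$, the profile $x^*$ is executed within $N$ iterations with probability at least $1-\varepsilon$;
\item[(b)] for each $j$ and every strategy of Player $i$, if Player $j$ follows $\sigma_j$, the probability that a profile other than $x^*$ is ever executed is at most $\varepsilon$.
\end{enumerate}
\end{definition}

The definition does not mention payoffs. It protects a player against an opponent with any preferences and any amount of patience.

\begin{definition}
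The action $x_i^*$ is distinguishable if $f_j(\cdot\mid x_i^*)$ is not a convex combination of the distributions $f_j(\cdot\mid x_i)$ with $x_i\ne x_i^*$.
\end{definition}

In the binary model, every action is distinguishable.

\section{Scouting as a Substitute for Contracts}\label{S:hand}

\begin{prop}[Handshakes]\label{P:main}
In the protocol of Section \ref{S:protocol}, if $x_1^*$ and $x_2^*$ are distinguishable, then $x^*$ admits an $\varepsilon$-handshake for every $\varepsilon>0$. Otherwise it admits none with $\varepsilon<1/2$.
\end{prop}

We first explain the idea informally. To prevent a last-minute switch, the time of execution must be hidden. Suppose that each player consents independently with a small probability $h$. Execution then takes about $1/h^2$ iterations. A cheater who tries his luck in a fraction $h$ of them succeeds in the same time. He shifts the count of bad signals by about $1/h$, which is the order of one standard deviation, and so he cannot be reliably caught.

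The remedy is to make mutual consent more likely without making it much easier to predict. In the binary model, let both players prepare at random for $L$ iterations, and let a player consent in the next iteration only if all $L$ of his signals matched his own preparations. The two players' matches have some correlation $\rho\in(0,1)$. Both consent with probability $((1+\rho)/4)^L$. The square of a player's forecast that the other consents has mean $((1+\rho^2)/4)^L$, which is exponentially smaller. An audit that weights each inspection by this forecast therefore accumulates almost no noise before execution occurs. The forecast is private, so it has to be elicited after the opportunity to cheat has passed.

\medskip
\noindent\textit{Signs and Readings.} Suppose that both agreed actions are distinguishable. By strict separation, there is a function $D_j$ of Player $j$'s signal with
\begin{equation}\label{E:D}
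E[D_j\mid x_i^*]=0,\qquad E[D_j\mid x_i]\ge1\quad\text{for }x_i\ne x_i^*.
\end{equation}
Let $x_i^\circ$ maximize $E[D_j\mid x_i]$, and let $\bar D_j$ be the maximum. Player $i$ \textit{shows the sign} $+1$ by preparing $x_i^*$, and $-1$ by preparing $x_i^\circ$. Player $j$ converts her signal $s$ into a random \textit{reading} $R_j\in\{\pm1\}$ with mean $\mu(1-2D_j(s)/\bar D_j)$. Here $\mu>0$ is common to both players and so small that these means lie in $(-1,1)$. Then
\[
\mu_j(x_i):=E[R_j\mid x_i]\in[-\mu,\mu],\qquad \mu_j(x_i^*)=\mu,\qquad \mu_j(x_i^\circ)=-\mu .
\]
If Player $j$ shows a uniformly random sign, Player $i$'s posterior mean of that sign is
\[
\lambda_i(s):=\frac{f_i(s\mid x_j^*)-f_i(s\mid x_j^\circ)}{f_i(s\mid x_j^*)+f_i(s\mid x_j^\circ)},
\]
and $\lambda_i$ has mean zero. By full support, $\bar\lambda:=\max_{i,s}|\lambda_i(s)|<1$.

The first lemma says that preparations can carry messages, and that neither player can adapt his message to the other's.

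\begin{lemma}[Sealed Reports]\label{L:seal}
Fix $k\ge1$ and $\xi>0$. There is a procedure of finite length, with vetoes throughout, in which each player sends a message in $\{\pm1\}^k$ and receives an element of $\{\pm1\}^k\cup\{\bot\}$, such that:
\begin{enumerate}
\item[(a)] if both follow it, both messages are received correctly with probability at least $1-\xi$;
\item[(b)] if Player $j$ follows it, then for every strategy of Player $i$ there is a distribution $\nu$ on $\{\pm1\}^k$ such that, whatever message she sends, she receives each $z\in\{\pm1\}^k$ with probability at most $\nu(z)+\xi$.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix \ref{A:seal}. The next lemma is the main step.

\begin{lemma}[Audit Block]\label{L:block}
For every $\eta>0$ there are a number $H\in(0,1)$ and rules for a finite block of iterations with the following properties. Players veto except in one iteration, the trial, in which they prepare $x^*$. Before the trial, each Player $j$ privately learns whether she is \emph{called}. At the end of the block she computes a score $\Delta_j\in[-\eta,\eta]$.
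\begin{enumerate}
\item[(i)] If both follow the rules, both are called with probability $H$, and $|E\Delta_j|\le\eta H$ and $E\Delta_j^2\le\eta H$.
\item[(ii)] If Player $j$ follows the rules, then for every strategy of Player $i$,
\[
P(j\text{ is called and }x_i\ne x_i^*\text{ in the trial})\le E\Delta_j+\eta H .
\]
\item[(iii)] If Player $j$ follows the rules, then given any history of Player $i$ up to his Stage-3 choice in the trial, she is called with probability at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bar\lambda<1$, we can fix $M$ such that $\rho:=\mu^{2M}$ and $\zeta:=(\mu\bar\lambda)^M$ satisfy
\begin{equation}\label{E:gap}
\zeta\le1/3,\qquad 4\zeta^2<\rho .
\end{equation}
We choose $L$ and then $\xi$ below. Constants $C$ depend on neither.

\textit{The Rules.} The block opens with a \textit{shuffle} of $L$ groups of $M$ iterations. In each iteration $t$, Player $j$ shows an independent uniform sign $e_{j,t}$. For each group $l$, she computes
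\[
Y_{j,l}:=\prod_{t\in\text{group }l}e_{j,t}R_{j,t},\qquad
Z_{j,l}:=\prod_{t\in\text{group }l}\mu_i(x_{j,t})\,\lambda_j(s_{j,t}).
\]
She is called if $Y_{j,l}=1$ for all $l$. The trial comes next. Finally, the players exchange the vectors $Z_1$ and $Z_2$ by Lemma \ref{L:seal}. Whatever Player $i$ prepares, $Z_i$ lies in a fixed finite subset of $[-\zeta,\zeta]^L$. We take $k$ large enough to encode this set, and let every message stand for one of its elements.

Let $g(z):=1+z+z^2$ and $G(z):=\prod_lg(z_l)$, and let $\bar G_i$ be the mean of $G(Z_i)$ when both players follow the rules. If Player $j$ receives $\bot$, her score is $\eta$. If she receives $z$, her score is
\begin{equation}\label{E:score}
\Delta_j(z):=2^{1-L}\Big[\bar G_i-G(z)\big(1+\Phi(z)-D_j\big)\Big],\qquad
\Phi(z):=\sum_{l=1}^L\frac{g'(z_l)}{g(z_l)}\,(Y_{j,l}-z_l),
\end{equation}
where $D_j$ is evaluated at her trial signal. Since $3/4\le g\le13/9$ on $[-1/3,1/3]$, we have $|\Delta_j(z)|\le CL(13/18)^L\le\eta$ for large $L$.

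\textit{Beliefs.} Suppose that Player $j$ follows the rules. Let $\mathcal H$ be Player $i$'s history through the trial. His choices depend on her past only through his signals, and her preparations so far do not depend on her signals. Given $\mathcal H$, the variables $e_{j,t}$ and $R_{j,t}$ are therefore all independent, with means $\lambda_i(s_{i,t})$ and $\mu_j(x_{i,t})$. Hence the $Y_{j,l}$ are independent with means $Z_{i,l}$, and
\begin{equation}\label{E:forecast}
P(j\text{ is called}\mid\mathcal H)=2^{-L}\prod_l(1+Z_{i,l})\le\min\big\{2^{-L}G(Z_i),\,(2/3)^L\big\}.
\end{equation}
This proves (iii) for large $L$.

Player $i$'s signals in the shuffle are i.i.d.\ whatever he does, and he chooses each preparation before he sees the signal of that iteration. Given the earlier groups, $Z_{i,l}$ thus has mean zero and second moment at most $\mu^{2M}(E\lambda_i^2)^M$, with equality if he follows the rules. Consequently, for every strategy,
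\begin{equation}\label{E:rent}
EG(Z_i)\le\bar G_i .
\end{equation}

\textit{Property (i).} Suppose that both players follow the rules. The pairs $(Y_{1,l},Y_{2,l})$ are i.i.d.\ with uniform marginals. In each iteration $E[e_1R_1e_2R_2]=\mu^2$, so $E[Y_{1,l}Y_{2,l}]=\rho$ and
\[
H=4^{-L}(1+\rho)^L .
\]
Since $E[\Phi(Z_i)\mid\mathcal H]=E[D_j\mid\mathcal H]=0$, we have $E\Delta_j(Z_i)=0$. The $Z_{i,l}$ are i.i.d.\ with mean zero, and $g(z)^2\le1+2z+4z^2$ on $[-1/3,1/3]$. Hence $\bar G_i^2\le EG(Z_i)^2\le(1+4\zeta^2)^L$, and
\[
\frac{E\Delta_j(Z_i)^2}{H}\le CL^2\Big(\frac{1+4\zeta^2}{1+\rho}\Big)^L .
\]
By \eqref{E:gap}, this is below $\eta/2$ for large $L$. Fix such an $L$. Transmission errors change the mean of the score by at most $2\eta\xi$ and its second moment by at most $\eta^2\xi$. So (i) holds for small $\xi$.

\textit{Property (ii).} The function $\log g$ is convex on $[-1/3,1/3]$, because its second derivative is $(1-2z-2z^2)/g(z)^2$. Fix a report $z$ and put $y:=E[\Phi(z)\mid\mathcal H]$. The tangent inequality gives $G(z)\exp(y)\le G(Z_i)$. If Player $i$ prepared $x_i^*$ in the trial, then
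\[
E\big[G(z)(1+\Phi(z)-D_j)\mid\mathcal H\big]=G(z)(1+y)\le G(Z_i).
\]
If he prepared anything else, then by \eqref{E:D} the same expectation is at most
\[
G(z)\,y\le G(z)\exp(y-1)\le G(Z_i)/2 .
\]
Therefore, for every report $z$,
\begin{equation}\label{E:key}
E[\Delta_j(z)\mid\mathcal H]\ge2^{1-L}\big(\bar G_i-G(Z_i)\big)+2^{-L}G(Z_i)\,\one\{x_i\ne x_i^*\}.
\end{equation}
Let $\nu$ be the distribution that Lemma \ref{L:seal}(b) assigns to Player $i$'s continuation strategy after $\mathcal H$. Given $\mathcal H$ and Player $j$'s history through the trial, the mean of $\eta-\Delta_j$ is at most $\sum_z(\nu(z)+\xi)(\eta-\Delta_j(z))$. Since $\nu$ does not depend on her history,
\[
E[\Delta_j\mid\mathcal H]\ge\sum_z\nu(z)\,E[\Delta_j(z)\mid\mathcal H]-2^{k+1}\eta\xi .
\]
Now apply \eqref{E:key}, take expectations, and use \eqref{E:forecast} and \eqref{E:rent}. This gives (ii) once $2^{k+1}\xi\le H$.
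\end{proof}

\begin{proof}[Proof of Proposition \ref{P:main}]
\textit{Necessity.} Suppose that a mixture of other actions imitates $x_i^*$. Let Player $i$ follow $\sigma_i$, except that he prepares the mixture whenever $\sigma_i$ calls for $x_i^*$, and then continues as if he had prepared $x_i^*$. The joint law of signals and consents is unchanged. Some profile is executed with probability at least $1-\varepsilon$, and it is never $x^*$. Hence $1-\varepsilon\le\varepsilon$.

\textit{Strategies.} Let both actions be distinguishable and let $\varepsilon<1$. Put $\theta:=\varepsilon/4$ and $K:=\log(2/\varepsilon)$. Take a block from Lemma \ref{L:block} with $(K+1)\eta<\theta$, and repeat it $\bar n:=\lceil K/H\rceil$ times with fresh randomizations. Note that $\bar nH\le K+1$. Let $U_n$ be the sum of Player $j$'s first $n$ scores, with $U_0=0$. She is \textit{open} in block $n$ if $|U_m|\le\theta$ for all $m<n$. She consents in a trial if and only if she is open and called. Her preparations follow the rules whether or not she is open. After the last block she always vetoes.

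\textit{Condition (a).} The probability that the players are never called together is at most $(1-H)^{\bar n}\le\varepsilon/2$. Each player's scores are i.i.d. Their absolute means sum to at most $(K+1)\eta$, and so do their variances. By Kolmogorov's inequality, the probability that some player ceases to be open is at most
\[
\frac{2(K+1)\eta}{(\theta-(K+1)\eta)^2},
\]
which is below $\varepsilon/2$ for small $\eta$.

\textit{Condition (b).} Fix any strategy of Player $i$. Condition on both players' histories after $n\ge0$ blocks, and suppose that Player $j$ is open in block $n+1\le\bar n$; otherwise she never consents again. Let $n'\le\bar n$ be the last block in which she is open. A profile other than $x^*$ can be executed only in a trial in which she is open and called and $x_i\ne x_i^*$. Whether she is open in a block is known before it starts. Summing Lemma \ref{L:block}(ii) over the blocks $n+1,\dots,n'$ therefore bounds the probability of such an execution by
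\begin{equation}\label{E:wald}
E[U_{n'}-U_n]+\bar n\eta H\le2\theta+(K+2)\eta ,
\end{equation}
where we used $U_n\ge-\theta$ and $U_{n'}\le\theta+\eta$. Choose $\eta$ so small that also $2\theta+(K+3)\eta\le\varepsilon$. The case $n=0$ gives (b).
\end{proof}

\section{Cooperation in Equilibrium}\label{S:eq}

In the profiles below, every history of a player has positive probability given his own choices, so Bayes' rule determines his beliefs. A profile is an \textit{$\varepsilon$-PBE} if, at every information set, no continuation strategy gains more than $\varepsilon$. Payoffs are discounted to the current iteration, as in Mailath et al.\ (2005), so large gains at late or unlikely histories are excluded. The case $\varepsilon=0$ is Perfect Bayesian Equilibrium (PBE).

\begin{coro}[Approximate Folk Theorem]\label{C:folk}
Let $x_1^*$ and $x_2^*$ be distinguishable. For every $\varepsilon>0$ there is $\delta^*<1$ such that, for each $\delta\in(\delta^*,1)$, some $\varepsilon$-PBE executes $x^*$ with probability one and pays each Player $i$ at least $u_i(x^*)-\varepsilon$.
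\end{coro}

\begin{proof}
Fix $\gamma\in(0,1/2)$, and take the $\gamma^2$-handshake constructed above, of length $N$. Let $\ell$ be the least integer with $\delta^\ell\le1-\gamma$. For $\delta$ near one, $\ell\ge N$ and $\delta^\ell\ge1-2\gamma$. The players start a fresh handshake every $\ell$ iterations and veto in between. A player who has deviated vetoes until the next handshake. Signals and readings have full support, and a player's preparations do not depend on her readings. So every history of Player $i$ is consistent with an opponent who follows her strategy and has never been called.

Consider any information set of Player $i$. If he follows his strategy, only $x^*$ can be executed. This happens with probability one, and within $2\ell$ iterations with probability at least $1-\gamma^2$. He obtains at least $(1-2\gamma)^2(1-\gamma^2)u_i(x^*)$.

If he deviates, another profile is executed in the current block with probability at most $\eta$, by Lemma \ref{L:block}(iii). Conditioning on the absence of earlier executions does not affect this bound, since Player $j$'s randomizations are fresh. Together with \eqref{E:wald}, the current handshake ends in another profile with probability at most $\gamma^2$, and so does each later one. He therefore obtains at most
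\[
u_i(x^*)+\bar u\gamma^2\Big(1+\sum_{m\ge0}(1-\gamma)^m\Big)=u_i(x^*)+\bar u(\gamma^2+\gamma).
\]
Both bounds tend to $u_i(x^*)$ as $\gamma\to0$.
\end{proof}

\begin{rem}[Deadlines]
Cooperation does not require the threat of perpetual revision. Suppose that the veto lapses after $N$ iterations, and that the stage game is then played once. Suppose also that the stage game has a Nash equilibrium that pays each Player $i$ at most $u_i(x^*)$. An $\varepsilon$-handshake of length $N$, followed by that equilibrium, pays at least $\delta^N(1-\varepsilon)u_i(x^*)$. No deviation pays more than $u_i(x^*)+\varepsilon\bar u$ ex ante.
\end{rem}

Approximate optimality sets aside the difficulty raised by Bagwell (1995). A player who trusts her opponent attributes bad signals to noise, and has a small reason to consent anyway. The next result removes the approximation from incentives when revisions are free.

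\begin{prop}[Exact Cooperation]\label{P:exact}
Consider the prisoner's dilemma of Table \ref{T:pd} in the binary model, with any $\pi_1,\pi_2\in(1/2,1)$ and with $\delta=1$. For every $\varepsilon>0$ there is a PBE in which plans are executed with probability one, and $(A,A)$ is executed with probability at least $1-\varepsilon$.
\end{prop}

\noindent The proof is in Appendix \ref{A:exact}. Each player keeps a private account of her opponent's continuation value. She defects just often enough to make his vetoes optimal. Her audits reduce his account by at least his expected gain from defecting, and by exactly that gain when he is supposed to defect occasionally.

\section{Public Scouting}\label{S:public}

We now suppose that both players observe both signals, either in Stage 2 or only at the end of each iteration. Preparations and vetoes remain private.

\begin{prop}[No Public Handshakes]\label{P:public}
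Let signals be public, and let $(\sigma_1,\sigma_2)$ be any strategies under which plans are executed with probability $p_0$. Then some Player $i$ can, for each $x_i'\in X_i$, obtain an execution in which his action is $x_i'$ with probability at least $\phi^3p_0/45$ against $\sigma_j$. In particular, no profile admits an $\varepsilon$-handshake with $\varepsilon<\phi^3/46$.
\end{prop}

\begin{proof}
By Kuhn's theorem we may take behavior strategies. Let $P$ be the law of play under $(\sigma_1,\sigma_2)$, and let $\mathcal F_t$ be the public signals before iteration $t$. For fixed signals, the probability of a joint history is a product of two factors, each involving only one player's moves. The two private histories are therefore independent given $\mathcal F_t$.

\textit{Choosing When to Cheat.} At Player $j$'s history $h_j$ before iteration $t$, let
\[
\alpha_j^t:=\sum_{x_j}\sigma_j(x_j\mid h_j)\max_{s_1,s_2}\sigma_j(\text{consent}\mid h_j,x_j,s_1,s_2).
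\]
Given both histories, both players consent with probability at most $\alpha_1^t\alpha_2^t$. Whatever Player $i$ prepares, Player $j$ consents with probability at least $\phi^2\alpha_j^t$. Put $\theta:=\phi/8$ and $\omega_j^1:=1$, and define recursively
\[
\psi_j^t:=\theta\,E_P[\omega_j^t\alpha_j^t\mid\mathcal F_t],\qquad
\omega_j^{t+1}:=\omega_j^t(1-\psi_j^t\alpha_j^t).
\]
Thus $\psi_j^t$ is public and $\omega_j^t$ is a function of $h_j$. Let $K_j:=1-\lim_t\omega_j^t=\sum_t\psi_j^t\omega_j^t\alpha_j^t\in[0,1]$. Its mean is
\begin{equation}\label{E:k}
k_j:=E_PK_j=\theta^{-1}E_P\sum_t(\psi_j^t)^2 .
\end{equation}
In the iteration of execution, as in any other, $1\le K_1+K_2+\omega_1^t\omega_2^t$. By conditional independence and \eqref{E:k},
\[
p_0\le k_1+k_2+\theta^{-2}E_P\sum_t\psi_1^t\psi_2^t\le(k_1+k_2)\Big(1+\frac1{2\theta}\Big).
\]
Hence $k_j\ge\theta p_0/(1+2\theta)\ge\phi p_0/9$ for some $j$. Let $i$ be the other player.

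\textit{The Deviation.} Player $i$ runs $\sigma_i$ on a fictitious history, which consists of the true signals and the moves that $\sigma_i$ draws. In iteration $t$, with probability $\psi_j^t$, he actually prepares $x_i'$ and consents. Otherwise he prepares the fictitious action and vetoes. Let $Q$ be the resulting joint law of his fictitious history and Player $j$'s history.

The transitions of $P$ and $Q$ differ only in the law of $s_j$. Given the fictitious action $x_i$, this law is $f_j(\cdot\mid x_i)$ under $P$, and $(1-\psi_j^t)f_j(\cdot\mid x_i)+\psi_j^tf_j(\cdot\mid x_i')$ under $Q$. Their relative entropy is at most their $\chi^2$-divergence, which is at most $2(\psi_j^t)^2/\phi$. The chain rule and \eqref{E:k} give
\[
\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(P\,\|\,Q)\le\frac{2\theta k_j}{\phi}=\frac{k_j}4 .
\]
Since $K_j\le1$, the triangle inequality in $L^2$ yields $\sqrt{E_QK_j}\ge\sqrt{k_j}-\sqrt{k_j}/2$. So $E_QK_j\ge k_j/4$.

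\textit{Success.} Let $\tau$ be the time of execution under the deviation, and let $p_1$ be the probability that $\tau<\infty$. Player $i$'s executed action is always $x_i'$. Taking expectations under the deviation,
\[
p_1\ge\phi^2E\sum_{t\le\tau}\psi_j^t\alpha_j^t\ge\phi^2E\big[K_j\one\{\tau=\infty\}\big]\ge\phi^2\Big(\frac{k_j}4-p_1\Big).
\]
As $\phi\le1/2$, we get $p_1\ge\phi^2k_j/5\ge\phi^3p_0/45$. For a handshake, take $x_i'\ne x_i^*$. Then $\varepsilon\ge\phi^3(1-\varepsilon)/45$, so $\varepsilon\ge\phi^3/46$.
\end{proof}

\begin{rem}[Talking Does Not Help]
Proposition \ref{P:public} continues to hold if players can send public messages from finite sets between iterations. Include the messages in $\mathcal F_t$, and let the deviator send those of his fictitious play. The factorization and the entropy bound are unchanged.
\end{rem}

\section{Discussion}\label{S:disc}

With a veto over execution, private scouting lets two players carry out any agreement on distinguishable actions almost as safely as under a contract. The precision of the signals affects how long our procedure takes, but it places no limit on how safe the procedure can be. Privacy is essential. Private noise gives players correlated information about when the other will consent, and each can later be held to account for what he knew. With public signals, one player can always spread his attempts thinly enough to hide them in the noise.

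Three questions remain open. First, for $\delta<1$ we have constructed only approximate equilibria. We do not know whether Proposition \ref{P:exact} holds at every noise level when revisions are costly, or how far it extends beyond the prisoner's dilemma. Second, our handshakes are long, and we have not determined the shortest length for a given $\varepsilon$ or the rate of trembles they can tolerate. Third, Proposition \ref{P:public} rules out protection against all opponents. It does not rule out cooperative equilibria with public signals, in which cheating might be feasible but unprofitable.

\appendix

\section{Proof of the Lemma on Sealed Reports}\label{A:seal}

\begin{proof}[Proof of Lemma \ref{L:seal}]
A player \textit{transmits} a sign by showing it an odd number of times, and the opponent takes the majority of her readings. With enough repetitions, errors are as rare as we wish. A player who is listening shows $+1$. Fix a large $n$. The procedure has three steps.
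\begin{enumerate}
\item For each sign $z$ of his message, Player 1 draws an array of signs with $n^2$ rows and $n$ columns, uniformly among those in which every row has product $z$. He shows each entry $t$ once, and Player 2 records her reading $R_t$.
\item Player 2 transmits her message.
\item Player 1 transmits his arrays. A decoded array $y$ \textit{passes} if all its rows have the same product, called its value, and $\sum_ty_tR_t\ge\mu(n^3-n^2/2)$. If all $k$ arrays pass, Player 2 receives their values. Otherwise she receives $\bot$.
\end{enumerate}

\textit{Both Follow.} For a true array, $\sum_ty_tR_t$ has mean $\mu n^3$ and variance at most $n^3$. By Chebyshev's inequality, the array fails with probability at most $4/(\mu^2n)$.

\textit{Player 2 Follows.} Consider one sign of the message. Let $x_t$ be Player 1's actual preparations for it in Step 1, and put $J(y):=\sum_ty_t\mu_2(x_t)$. Two arrays $y,y'$ with opposite values differ in every row, so $J(y)+J(y')\le2\mu(n^3-n^2)$. Hence at most one value has an array with $J(y)>\mu(n^3-n^2)$. Call it the sealed value, and take $+1$ if there is none. Let $\nu$ be the law of the $k$ sealed values. They are fixed in Step 1, so $\nu$ does not depend on Player 2's message.

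Nothing that Player 1 observes depends on her readings. Given his preparations and the decoded arrays, the $R_t$ are thus still independent with means $\mu_2(x_t)$. By Chebyshev's inequality, the probability that some array passes with a value other than the sealed one is at most $4k/(\mu^2n)$.

\textit{Player 1 Follows.} Relative to their law under independent uniform signs, Player 2's signals about a row with product $z$ have density $1+z\prod_t\lambda_2(s_t)$. The law of all her signals in Step 1 is therefore within total variation distance $kn^2\bar\lambda^n$ of a law that does not depend on Player 1's message. The same is true of what he receives in Step 2, during which he shows $+1$.

Choosing first $n$ and then the number of repetitions large proves (a) and (b).
\end{proof}

\section{Proof of the Result on Exact Cooperation}\label{A:exact}

\begin{proof}[Proof of Proposition \ref{P:exact}]
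Code $A$ and $\hat A$ as $+1$, and $B$ and $\hat B$ as $-1$. In this proof the reading $R_j$ is the signal itself. Put $\mu_j:=2\pi_j-1$, $\rho_0:=\mu_1\mu_2$ and $D_j:=(1-R_j/\mu_j)/2$. Thus $D_j$ has mean $0$ after $A$ and mean $1$ after $B$. Play is an infinite sequence of blocks, each consisting of a shuffle, a trial and a report. Players veto outside trials. The integers $M$ and $k$ are the same in all blocks, while $L$ varies.

\textit{Step 1: Shuffles and Reports.} For $LM+k$ iterations, each Player $j$ shows uniform signs $e_{j,t}$ and records the match $v_{j,t}:=e_{j,t}R_{j,t}$. Given Player $i$'s history in the shuffle, her matches are independent with means $\rho_0v_{i,t}$, whatever he prepared. Her last $k$ matches form her \textit{tag} $T_j$. Index the others by $(l,m)$ with $l\le L$ and $m\le M$, and let $Y_{j,l}:=\prod_mv_{j,l,m}$. She is called if all $Y_{j,l}=1$. With $\rho:=\rho_0^M$, Player $i$'s forecast that she is called, and the probability that both are called, are
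\[
r:=2^{-L}\prod_l(1+\rho Y_{i,l}),\qquad H_L:=4^{-L}(1+\rho)^L .
\]

The report lasts $LM$ iterations, in which the players report simultaneously, group by group. In iteration $(l,m)$, Player $i$ is to show $e_{l,m}=e_{l,m-1}v_{i,l,m}$. Here $e_{l,0}:=1$, and for $m>1$, $e_{l,m-1}$ is the sign he actually showed last. Call this \textit{truthful}. For any signs that he shows, let
\[
W:=2^{-L}\prod_{l=1}^L\Big[1+\rho\,e_{l,M}+\rho\sum_{m=1}^M\Big(1-\frac{e_{l,m-1}e_{l,m}v_{j,l,m}}{\rho_0}\Big)\Big].
\]
Player $j$ computes $\widetilde W$ by replacing each $e_{l,m}$ with $m\ge1$ by her reading of it divided by $\mu_j$. The expression is multilinear in these signs, and Player $i$ learns nothing about these readings during the block. So $\widetilde W$ and $W$ have the same conditional mean at each of his histories in the block.

Each bracket of $W$ or $\widetilde W$ is within $C_0M\rho$ of one, where $C_0$ depends only on $\pi_1$ and $\pi_2$. Fix $M$ with $C_0M\rho\le1/2$ and $(C_0M\rho)^2<\rho$. Then all brackets are positive and $\widetilde W\le(3/4)^L$. If both players follow the rules, the brackets of $\widetilde W$ are independent with mean one, so
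\begin{equation}\label{E:Q}
E\widetilde W^2\le Q_L:=4^{-L}\big(1+(C_0M\rho)^2\big)^L,\qquad \sum_LQ_L/H_L<\infty .
\end{equation}

We claim that, against a truthful opponent, truthful reporting minimizes Player $i$'s conditional expectation of $W$ from any point of the report on, and that the minimum at its start is $r$. To see this, reveal to him at $(l,m)$ all of Player $j$'s matches at earlier positions. Her reports so far depend only on these, so $v_{j,l,m}$ still has mean $\rho_0v_{i,l,m}$. The $m$-th summand thus has mean $0$ if he is truthful at $(l,m)$, and $2$ if he is not. An untruthful step adds $2\rho$ to the mean of the bracket, while all such steps together lower $\rho e_{l,M}$ by at most $2\rho$. Truthful continuation therefore minimizes the mean of the current bracket, and from the start of group $l$ this mean is $1+\rho Y_{i,l}$. Since the brackets are positive, backward induction on $l$ proves the claim.

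\textit{Step 2: Trials.} Let $\kappa:=((1-\rho_0)/(1+\rho_0))^k$, $o_i:=\pi_i/(1-\pi_i)>1$, and
\[
F(w):=\frac{(a-w)(w-b)}{(d-w)(w-c)}.
\]
The function $F$ is positive on $(b,a)$ and vanishes at $a$. For large $k$, the equation $F(w)=\kappa^2$ has a largest root $w^*\in(b,a)$, and $w^*\to a$ as $k\to\infty$. Fix $\gamma\in(0,a-w^*)$ so small that, for both $i$,
\begin{equation}\label{E:F}
F(w)\le\kappa^2<o_i^2F(w)\qquad\text{for all }w\in[w^*,w^*+\gamma].
\end{equation}
From now on, constants $C$ do not depend on the block or on the history.

Player $j$ keeps a private \textit{account} $y_i\in(0,1)$, initially $1/2$, which promises Player $i$ the value $w_i:=w^*+\gamma y_i$. Define $h_j\in(0,1)$ and $\beta_j$ by
\[
\frac{h_j}{1-h_j}=\gamma y_i(1-y_i),\qquad \beta_j:=\frac{o_i(a-w_i)}{\kappa(w_i-c)} .
\]
In each block she is \textit{active} with probability $h_j$, independently of the shuffle. To \textit{offer} an action means to prepare it in the trial and to consent if and only if the signal is $\hat A$. Write $+$ and $-$ for the two constant tags. If Player $j$ is active and called, she offers $A$ with probability $1/(1+\beta_j)$ when $T_j=+$, and she offers $B$ with probability $\beta_j/(1+\beta_j)$ when $T_j=-$. In all other cases she prepares $A$ and vetoes.

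Let $P_\pm(T):=P(T_j=\pm\mid T_i=T)$. The ratio $P_-(T)/P_+(T)$ lies in $[\kappa,1/\kappa]$. It equals $\kappa$ at $T=+$ and $1/\kappa$ at $T=-$. Suppose that Player $i$ has tag $T$, prepares $x$, and values a revision at $w=w_i$. Given that Player $j$ is active and called, consenting after the signal $s$ adds to his expected payoff the amount
\begin{align*}
S(x,s,T):=\frac{f_j(\hat A\mid x)}{1+\beta_j}\Big[&P_+(T)f_i(s\mid A)\big(u_i(x,A)-w\big)\\
&+\beta_jP_-(T)f_i(s\mid B)\big(u_i(x,B)-w\big)\Big],
\end{align*}
where his own action is listed first in $u_i$. By the choice of $\beta_j$,
\begin{equation}\label{E:SA}
S(A,s,T)\le0\ \text{ for all }s,T,\qquad S(A,\hat A,+)=0 .
\end{equation}
The sign of $S(B,s,-)$ is that of $f_i(s\mid A)/f_i(s\mid B)-o_iF(w)/\kappa^2$. Put $\Gamma(w):=S(B,\hat A,-)$. This is a smooth function with $\Gamma(w^*)=0$, so \eqref{E:F} gives
\begin{equation}\label{E:SB}
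S(B,\hat B,-)<0,\qquad 0\le\Gamma(w_i)\le Cy_i .
\end{equation}
To complete the strategies, a player who has prepared $B$ with tag $-$ always consents if and only if he sees $\hat A$. A player who has prepared $B$ with another tag, which happens only after his own deviation, makes a Stage-3 choice that is optimal given his beliefs about $w$.

\textit{Step 3: Accounts.} Let
\[
\Psi:=\Gamma(w_i)+d\sum_{m=1}^k\big(1+T_{j,m}/\rho_0\big).
\]
Its mean given $T_i=T$ is $\Gamma(w_i)$ if $T=-$, and at least $2d$ otherwise. Since no payoff exceeds $d$,
\begin{equation}\label{E:Psi}
E[\Psi\mid T_i=T]\ge\sum_s\max\{S(B,s,T),0\},\qquad\text{with equality if }T=- .
\end{equation}
At the end of the block, Player $j$ updates the account to
\[
y_i':=y_i-y_i(1-y_i)\,\Xi,\qquad \Xi:=\one\{j\text{ is inactive}\}\,\widetilde W\,D_j\,\Psi ,
\]
where $D_j$ is evaluated in the trial. Choose $L_0$ such that $|\Xi|\le1/2$ whenever $L\ge L_0$. Accounts then stay in $(0,1)$. Let the blocks use each of $L=L_0,L_0+1,\dots$ in turn, $\lceil1/H_L\rceil$ times. Write $H_{(n)}$ and $Q_{(n)}$ for the values in block $n$. By \eqref{E:Q},
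\begin{equation}\label{E:sums}
\sum_nH_{(n)}=\infty,\qquad\sum_nQ_{(n)}<\infty .
\end{equation}
Every history of Player $i$ has positive probability given his own choices, because Player $j$ may have been inactive throughout.

\textit{Step 4: Optimality within a Block.} Fix $y_i$. Suppose for now that Player $i$ receives the executed payoff if the trial ends the game, and $w_i':=w^*+\gamma y_i'$ otherwise. If Player $j$ is active, then $w_i'=w_i$. If she is inactive, nothing is executed and his trial signal says nothing about her matches. In that case, given his history, $\widetilde W$, $D_j$ and $\Psi$ are independent. Recall that $(1-h_j)\gamma y_i(1-y_i)=h_j$. After the shuffle, his expected payoff from preparing $x$ and consenting on a set $I$ of signals is therefore
\begin{equation}\label{E:bell}
w_i+h_j\Big[\,r\sum_{s\in I}S(x,s,T_i)-\one\{x=B\}\,E[\widetilde W]\,E[\Psi\mid T_i]\Big],
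\end{equation}
where $E[\widetilde W]$ is conditional on his history and on her being inactive.

His report matters only through $E[\widetilde W]$, whose coefficient is nonpositive. By Step 1, truthful reporting is optimal at every history, and it gives $E[\widetilde W]=r$. The prescribed Stage-3 choices are optimal by \eqref{E:SA} and \eqref{E:SB}. By \eqref{E:SA} and \eqref{E:Psi}, expression \eqref{E:bell} is at most $w_i$. It equals $w_i$ if he prepares $A$ and vetoes, offers $A$ with tag $+$, or offers $B$ with tag $-$. These are the only plans his strategy uses. His value is thus $w_i$ after every shuffle, so all choices in the shuffle are optimal. Consent outside the trial has no effect. As this holds for each $y_i$, it holds for any beliefs about $y_i$.

\textit{Step 5: Execution Is Certain.} Let both players follow their strategies from the start of any block, with any accounts. Let $E_n$ denote expectation given both histories before block $n$. Accounts and activity probabilities refer to block $n$. Player $i$ prepares $B$ only when he is active and called and has tag $-$. Since $E[r\,\one\{i\text{ is called}\}]=H_{(n)}$, \eqref{E:Q} and \eqref{E:SB} give
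\[
0\le E_n\Xi_n\le CH_{(n)}h_iy_i,\qquad E_n\Xi_n^2\le CQ_{(n)} .
\]
The log-odds $\log(y_i/(1-y_i))$ change in block $n$ by $-\Xi_n$ plus an error of absolute value at most $2\Xi_n^2$. By \eqref{E:sums}, both $\sum_n\Xi_n^2$ and the martingale $\sum_n(\Xi_n-E_n\Xi_n)$ converge almost surely. The log-odds are therefore a convergent sequence minus the partial sums of the nonnegative series $\sum_nE_n\Xi_n$. In particular, along almost every path, $1-y_i$ is bounded away from zero, so that $y_i/h_j$ is bounded.

Suppose that $\sum_nH_{(n)}h_1h_2<\infty$ along such a path. Then $\sum_nE_n\Xi_n<\infty$ for both accounts, so both converge in $(0,1)$. Hence $h_1h_2$ is bounded away from zero, which contradicts \eqref{E:sums}. Thus $\sum_nH_{(n)}h_1h_2=\infty$ almost surely. The conditional probability that both players offer $A$ and consent in block $n$ is at least $H_{(n)}h_1h_2/C$. By L\'evy's conditional Borel--Cantelli lemma, plans are executed almost surely.

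\textit{Step 6: Equilibrium and Outcome.} Consider the process, indexed by blocks, that equals $w_i$ before execution and Player $i$'s realized payoff afterwards. It is positive and bounded. By Step 4, it is a supermartingale under every strategy of Player $i$. Since perpetual revision pays zero, no strategy yields more than $w_i$ from the start of a block. Under his prescribed strategy the process is a martingale, and by Step 5 he obtains exactly $w_i$. So $w_i'$ is his true continuation value, and Step 4 gives sequential rationality at every information set.

Finally, fix a block and the accounts. Let $q(x,x')$ be the probability that the trial executes $x$ for Player $i$ and $x'$ for Player $j$. From $S(A,\hat A,+)=0$ and $S(B,\hat A,-)\ge0$ we obtain
\[
q(A,B)\le\frac{a-w^*}{w^*-c}\,q(A,A),\qquad q(B,B)\le\frac{d-w^*}{w^*-b}\,q(B,A).
\]
The first inequality, applied to Player $j$, bounds $q(B,A)$ in the same way. As $k\to\infty$ we have $w^*\to a$, so the probability of $(A,A)$ conditional on execution tends to one, uniformly over blocks and accounts.
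\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Attanasi, G., Garc\'ia-Gallego, A., Georgantz\'is, N., and Montesano, A. (2010). Non-cooperative games with chained confirmed proposals. TSE Working Paper 10-192.
\item Aumann, R. and Maschler, M., with R. Stearns (1995). \textit{Repeated Games with Incomplete Information}. MIT Press.
\item Bagwell, K. (1995). Commitment and observability in games. \textit{Games and Economic Behavior}, 8.
\item Bash, B., Goeckel, D., and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. \textit{IEEE Journal on Selected Areas in Communications}, 31.
\item Bhaskar, V. (1989). Quick responses in duopoly ensure monopoly pricing. \textit{Economics Letters}, 29.
\item Block, J. and Levine, D. (2016). Codes of conduct, private information and repeated games. \textit{International Journal of Game Theory}, 45.
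\item Cleve, R. (1986). Limits on the security of coin flips when half the processors are faulty. \textit{Proceedings of STOC}.
\item Cr\'emer, J. and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \textit{Econometrica}, 56.
\item Cr\'epeau, C. (1997). Efficient cryptographic protocols based on noisy channels. \textit{Proceedings of EUROCRYPT}.
\item Cr\'epeau, C. and Kilian, J. (1988). Achieving oblivious transfer using weakened security assumptions. \textit{Proceedings of FOCS}.
\item Ely, J. and V\"alim\"aki, J. (2002). A robust folk theorem for the prisoner's dilemma. \textit{Journal of Economic Theory}, 102.
\item Gordon, S. D. and Katz, J. (2012). Partial fairness in secure two-party computation. \textit{Journal of Cryptology}, 25.
\item Halpern, J. and Teague, V. (2004). Rational secret sharing and multiparty computation. \textit{Proceedings of STOC}.
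\item Kalai, A. T., Kalai, E., Lehrer, E., and Samet, D. (2010). A commitment folk theorem. \textit{Games and Economic Behavior}, 69.
\item Kalai, E. (1981). Preplay negotiations and the prisoner's dilemma. \textit{Mathematical Social Sciences}, 1.
\item Kamada, Y. and Kandori, M. (2020). Revision games. \textit{Econometrica}, 88.
\item Kuhle, W. (2026). Equilibrium selection in coordination games with planned actions and scouting. arXiv:2609.17608.
\item Lehrer, E. (1991). Internal correlation in repeated games. \textit{International Journal of Game Theory}, 19.
\item Mailath, G., Postlewaite, A., and Samuelson, L. (2005). Contemporaneous perfect epsilon-equilibria. \textit{Games and Economic Behavior}, 53.
\item Piccione, M. (2002). The repeated prisoner's dilemma with imperfect private monitoring. \textit{Journal of Economic Theory}, 102.
\item Radner, R. (1985). Repeated principal-agent games with discounting. \textit{Econometrica}, 53.
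\item Rahman, D. (2012). But who will monitor the monitor? \textit{American Economic Review}, 102.
\item Salcedo, B. (2013). Implementation without commitment in moral hazard environments. arXiv:1303.0916.
\item Sugaya, T. (2022). Folk theorem in repeated games with private monitoring. \textit{Review of Economic Studies}, 89.
\item Sugaya, T. and Wolitzky, A. (2023). Monitoring versus discounting in repeated games. \textit{Econometrica}, 91.
\item Tennenholtz, M. (2004). Program equilibrium. \textit{Games and Economic Behavior}, 49.
\item van Damme, E. and Hurkens, S. (1997). Games with imperfectly observable commitment. \textit{Games and Economic Behavior}, 21.
\end{list}

\end{document}
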